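# Global Guarantees for Low-Rank Recovery of Random Ground Truths from Quantum Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a condition on a fixed measurement operator, checkable in polynomial time, under which trace minimization recovers an $n\times n$ positive semidefinite ground truth of rank $r^\star$ with high probability over a uniformly random column space. The condition asks three explicit operator norms to be $O(\log^{-20}n)$. The main one says that the data matrices form a quantum expander. No restricted isometry property (RIP) is needed, and the eigenvalues of the ground truth are arbitrary. Sampling on sufficiently good expander graphs and measuring in mutually unbiased bases both meet the condition with $O(nr^\star\log^{40}n)$ measurements. If the trace is also measured, then every second-order point of the nonconvex formulation with search rank $r>r^\star$ has relative residual $O(r^\star/(r-r^\star))$. There are no spurious local minima once $r-r^\star>C(Lr^\star)^{3/2}$, where $L$ is the upper isometry constant on rank-two matrices. Some dependence on $L$ is necessary.

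## 1 Introduction

Let $M^\star\succeq0$ be an unknown $n\times n$ matrix of rank $r^\star$. We observe
$$b=\mathcal A(M^\star),\qquad \mathcal A(M)=[\langle A_s,M\rangle]_{s=1}^m,$$
where $A_1,\dots,A_m$ are known real symmetric matrices. One can try to recover $M^\star$ from the convex program
$$\min\{\operatorname{tr}M:\ \mathcal A(M)=b,\ M\succeq0\}.\tag{C}$$
A cheaper alternative is to write $M=XX^T$ with $X\in\mathbb R^{n\times r}$ and minimize the squared residual by local search.

The standard guarantees for both methods use RIP [4, 13, 25]. We say that $\mathcal A$ satisfies $(\delta,k)$-RIP, with $\delta<1$, if a positive multiple of $\|\mathcal A(E)\|^2/\|E\|_F^2$ lies in $[1-\delta,1+\delta]$ for all nonzero symmetric $E$ of rank at most $k$. Zhang [28] proved that $(\delta,r+r^\star)$-RIP with $\delta<1/(1+\sqrt{r^\star/r})$ excludes spurious local minima. This threshold is now known to be sharp [29].

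Such a guarantee is hard to apply to a given operator. No efficient test is known that certifies RIP with nearly $nr^\star$ measurements; see [27] for hardness in the sparse setting. Important operators, including entry sampling, do not satisfy RIP at all. Moreover, the required order of RIP grows with the search rank.

This paper keeps the operator fixed and asks whether it recovers *most* ground truths. The RIP threshold need not improve: we show in Section 2 that the classical rank-one counterexample can be made to trap nearly every ground truth. That example works because it has a bottleneck, which can be detected by an eigenvalue computation. This suggests the following parameters.

**Definition 1.1** (Expansion parameters). For $B\in\mathbb R^{n\times n}$, let $\Psi(B)=\frac2n\sum_sA_sBA_s$. Define
$$\iota=\|\Psi(I)-I\|,\qquad \lambda=\max_{\|B\|_F=1}\Big\|\Psi(B)-\frac{\operatorname{tr}B}{n}I\Big\|_F,\qquad \nu=\frac2n\max_{\|B\|_F=1}\|\mathcal A(B)\|^2,$$
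and set $\eta=\iota+\lambda+\sqrt{r^\star\nu}$.

Small $\iota$ means that all directions of $\mathbb R^n$ are measured equally, and it fixes the scale of $\mathcal A$. Small $\lambda$ means that $\Psi$ is a quantum expander [16]. The parameter $\nu$ is about $n/m$ when $\iota$ is small and the $A_s$ are orthogonal with equal norms. Each of the three is the largest singular value of an explicit matrix of size at most $n^2\times n^2$.

### 1.1 Main Results

Throughout, $c$ and $C$ are positive absolute constants, $n\ge3$, and $1\le r^\star\le n$. We write
$$L=\max\{\|\mathcal A(E)\|^2:\ E=E^T,\ \operatorname{rank}E\le2,\ \|E\|_F=1\}.$$
Note that $L\le n\nu/2$.

**Theorem 1.2** (Exact recovery). *Let $\mathcal A$ be a fixed operator with*
$$\eta\le c/\log^{20}n,\tag{1.1}$$
*and let $U\subseteq\mathbb R^n$ be a uniformly random subspace of dimension $r^\star$. With probability at least $1-n^{-10}$, every $M^\star\succeq0$ with range in $U$ is the unique solution of (C). Moreover, every $M\succeq0$ with $\operatorname{tr}M\le\operatorname{tr}M^\star$ satisfies*
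$$\|M-M^\star\|_F\le C\sqrt{Lr^\star}\,\|\mathcal A(M)-b\|.$$

For the nonconvex method, we assume that the trace is available as one further measurement, and consider
$$\min_{X\in\mathbb R^{n\times r}}f(X),\qquad f(X)=\|\mathcal A(XX^T)-b\|^2+(\|X\|_F^2-\operatorname{tr}M^\star)^2.\tag{P}$$
A *second-order point* is an $X$ with $\nabla f(X)=0$ and $\nabla^2f(X)\succeq0$. Let $\Pi$ be the orthogonal projector onto $U$.

**Theorem 1.3** (Overparameterization). *Under the hypotheses of Theorem 1.2, and on the same event, the following hold for every $M^\star\succeq0$ with range in $U$, every $r>r^\star$, and every second-order point $X$ of (P).*

1. *The residual and the mass outside $U$ satisfy*
$$\sqrt{f(X)}\le\frac{Cr^\star}{r-r^\star}\|M^\star\|_F,\qquad \|(I-\Pi)X\|_F^2\le\frac{Cr^\star}{r-r^\star}\operatorname{tr}M^\star.$$
2. *If $r-r^\star>C(Lr^\star)^{3/2}$, then $XX^T=M^\star$.*
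3. *Suppose that $\mathcal A$ also satisfies $(\delta,3r^\star)$-RIP for some $\delta<1$, and let $\kappa=\frac{1+\delta}{1-\delta}$. If $r-r^\star>C\kappa^{3/2}r^\star$, then $XX^T=M^\star$.*

None of these hypotheses becomes stronger as $r$ grows, and none involves the condition number of $M^\star$. Condition (1.1) is easy to verify for several structured operators.

**Corollary 1.4** (Deterministic measurements). *After the normalizations in Section 7, each of the following satisfies (1.1).*

1. *The entries on the edges of any simple $d$-regular graph with $d\ge Cr^\star\log^{40}n$ whose nontrivial adjacency eigenvalues are at most $cd/\log^{20}n$ in absolute value.*
2. *The diagonals of the matrix in any $k\ge Cr^\star\log^{40}n$ mutually unbiased orthonormal bases of $\mathbb R^n$.*
3. *Any set of $m\ge Cnr^\star\log^{40}n$ real symmetric Pauli matrices with bias at most $c/\log^{20}n$.*

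The ground truth has order $nr^\star$ degrees of freedom, so these sample sizes are optimal up to logarithmic factors. Entry sampling cannot recover every ground truth, so the randomness of $U$ cannot simply be dropped. Nor can $L$ be removed from part 2 of Theorem 1.3.

**Proposition 1.5.** *Fix $r\ge2$ and let $r^\star=1$. For infinitely many $n$, there is an operator satisfying (1.1) such that, for $M^\star=zz^T$ with $z$ standard Gaussian, (P) has a spurious local minimum with probability at least $0.9$.*

### 1.2 Related Work

In sparse recovery, checkable conditions on a fixed matrix suffice for randomly supported signals, as shown by Tropp [26] and by Candès and Plan [7]; see also [11]. Theorem 1.2 is a low-rank counterpart of these results. We know of no earlier checkable condition for general operators that reaches $nr^\star\operatorname{polylog}n$ measurements.

Candès and Recht [8] studied random singular subspaces, but their sampling pattern is also random, as in [9, 14]. The closest result for a fixed pattern is due to Bhojanapalli and Jain [3]. They recover strongly incoherent rectangular matrices from near-Ramanujan graphs whose degree is quadratic in the rank. In our random positive semidefinite model, the degree is linear in the rank, and the required spectral gap does not depend on the rank. Specially designed algebraic measurements can recover every low-rank ground truth [12, 17], but they do not provide a test for a given operator.

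The sharp RIP theory of the nonconvex formulation is developed in [22, 28, 29]. Its dependence on the search rank is discussed in [22, 30]. McRae [20] derived overparameterized landscape guarantees from dual certificates for positive semidefinite measurements; see [21] for further results beyond RIP. Our deduction of Theorem 1.3 follows that strategy, using the second-order test direction from [28]. Bounds of order $1/r$ at all local optima appear for synchronization problems in [23].

The main new step is the construction of the certificate. It builds on the golfing scheme of Gross [14], Gaussian decoupling [18], and the iterated noncommutative Khintchine inequality [2, 15]. The parameter $\nu$ also governs matrix concentration in [1]. Lemma 4.1 is in the spirit of the graph-sum bounds of Mingo and Speicher [24]. Our mean subtraction resembles the Onsager correction in message passing [10].

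## 2 Background: Counterexamples for Random Ground Truths

The following is the rank-one counterexample of [28, 31], written in a rotated basis with each coordinate replaced by a block.

**Example 2.1.** Let $n$ be even, $D=\operatorname{diag}(I_{n/2},-I_{n/2})$, and $1/2<\delta<1$. Choose $\mathcal A$ so that $\mathcal A^T\mathcal A(E)=E+\delta DED$ on symmetric matrices. This operator satisfies $\delta$-RIP of every order.

Let $z$ be a unit vector with $z^TDz=0$, and put $x=\sqrt\delta\,Dz$. Then
$$\mathcal A^T\mathcal A(xx^T-zz^T)=-(1-\delta^2)zz^T,$$
so $x$ is a critical point of $\|\mathcal A(xx^T-zz^T)\|^2$. In the direction $az+v$, where $v\perp z$, the Hessian is at least
$$4(1+\delta)(2\delta-1)a^2+4\delta(1-\delta)\|v\|^2.$$
This lower bound and the local bounds on the derivatives are independent of $n$. The spurious minimum therefore survives all sufficiently small perturbations of $z$, uniformly in $n$. A uniformly random unit vector has $z^TDz=o(1)$ in probability, so it has a spurious local minimum with probability tending to one.

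This operator weights entries within the two blocks by $1+\delta$ and entries between them by $1-\delta$. The spurious point flips a sign across the cut. Correspondingly, $\Psi(D)=(\delta+\frac{1+\delta}n)D$, so $\lambda>\delta$.

To prove recovery when $\eta$ is small, we construct a dual certificate. The golfing scheme does this by repeatedly correcting a residual, using a fresh random batch of measurements at each step. A fixed operator offers no fresh batches. All steps must reuse the randomness of $U$, on which the current residual already depends.

## 3 Innovations in Our Proof

Let $\mathcal T=\{F=F^T:(I-\Pi)F(I-\Pi)=0\}$ be the tangent space associated with $U$. Both main theorems follow from the next result.

**Theorem 3.1** (Dual certificate). *Assume (1.1). With probability at least $1-n^{-10}$:*

*(a) Every $F\in\mathcal T$ satisfies $\frac12\|F\|_F^2\le\|\mathcal A(F)\|^2\le\frac32\|F\|_F^2$.*

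*(b) There is $y\in\mathbb R^m$ with $\|y\|\le C\sqrt{r^\star}$ such that $S^\star=I-\mathcal A^T(y)$ satisfies $S^\star\Pi=0$ and $S^\star\succeq\frac12(I-\Pi)$.*

### 3.1 A norm that allows randomness to be reused

We realize $U$ as the range of a standard Gaussian matrix $G\in\mathbb R^{n\times r^\star}$. Each residual is then a polynomial in $G$. We expand it in Wick polynomials, and measure each coefficient tensor by the largest operator norm among its reshapings into a matrix.

This norm controls the random value of the polynomial. It is also submultiplicative when two tensors are contracted, provided that each keeps a free index. Dependence between golfing steps produces only additional contractions, so it can be bounded deterministically.

### 3.2 Correcting the linear part

The submultiplicative bound covers every Wick component of the residual except the linear one, which has the form $BG$. That component produces two exceptional terms.

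The first involves $\mathcal A^T\mathcal A(B)$, which can be large. It lies in the range of $\mathcal A^T$, however, so we can subtract it from the certificate. The second applies the centered map $\Psi$ to $B^T$. One application need not reduce the operator norm, but expansion ensures that $\lceil\log n\rceil$ applications do.

### 3.3 Proof of the Main Results

Work on the event of Theorem 3.1. Part (a) gives $L\ge1/2$. For $M\succeq0$, write
$$E=M-M^\star=F+N,\qquad F\in\mathcal T,\qquad N=(I-\Pi)M(I-\Pi)\succeq0.$$
Part (b) gives
$$\operatorname{tr}N\le2\langle S^\star,E\rangle\le2\operatorname{tr}E+C\sqrt{r^\star}\,\|\mathcal A(E)\|.\tag{3.1}$$
An eigendecomposition of $N$ shows that $\|\mathcal A(N)\|\le\sqrt L\operatorname{tr}N$. Hence part (a) gives
$$\|F\|_F\le\sqrt2\,\big(\|\mathcal A(E)\|+\sqrt L\operatorname{tr}N\big).\tag{3.2}$$

*Proof of Theorem 1.2.* If $\operatorname{tr}E\le0$, then (3.1), (3.2) and $\|E\|_F\le\|F\|_F+\operatorname{tr}N$ give the error bound. Uniqueness is the case $\mathcal A(E)=0$. ∎

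*Proof of Theorem 1.3.* Put $M=XX^T$, $f=f(X)$ and $S=\mathcal A^T\mathcal A(E)+(\operatorname{tr}E)I$. The optimality conditions are $SX=0$ and
$$2\langle S,VV^T\rangle+\|\mathcal A(XV^T+VX^T)\|^2+4\langle X,V\rangle^2\ge0\qquad\text{for all }V.$$
In particular, $f=\langle S,E\rangle=-\langle S,M^\star\rangle$. By (3.1), $\operatorname{tr}N\le C\sqrt{r^\star f}$.

The kernel of $\Pi X$ has dimension at least $r-r^\star$. It therefore contains a unit vector $w$ for which $x=Xw$ satisfies
$$x\perp U,\qquad \|x\|^2\le\frac{\operatorname{tr}N}{r-r^\star}\le\frac{C\sqrt{r^\star f}}{r-r^\star}.\tag{3.3}$$
Taking $V=vw^T$ yields
$$-v^TSv\le\tfrac12\|\mathcal A(xv^T+vx^T)\|^2\qquad\text{for all }v\perp x.\tag{3.4}$$

For $v\in U$, the right side is at most $\frac32\|x\|^2\|v\|^2$ by (a). Thus $f\le\frac32\|x\|^2\operatorname{tr}M^\star$, and (3.3) gives
$$\sqrt f\le C\sqrt{r^\star}\operatorname{tr}M^\star/(r-r^\star).$$
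Part 1 follows, since $\operatorname{tr}M^\star\le\sqrt{r^\star}\|M^\star\|_F$ and $\|(I-\Pi)X\|_F^2=\operatorname{tr}N$.

Next let $M_\perp=(I-XX^\dagger)M^\star(I-XX^\dagger)$, and let $Q$ project onto its range. Then $QX=0$ and $\operatorname{rank}Q\le r^\star$, so
$$\operatorname{tr}M_\perp=-\langle Q,E\rangle\le-\langle Q,F\rangle\le\sqrt{r^\star}\|F\|_F.$$
Since $SX=0$, we have $f=-\langle S,M_\perp\rangle$. Applying (3.4) on the range of $M_\perp$ gives
$$f\le L\|x\|^2\operatorname{tr}M_\perp\le\frac{CLr^\star}{r-r^\star}\sqrt f\,\|F\|_F.\tag{3.5}$$
By (3.2), $\|F\|_F\le C\sqrt{Lr^\star f}$. Under the hypothesis of part 2, (3.5) therefore forces $f=0$. Theorem 1.2 then gives $M=M^\star$.

For part 3, let $\mu$ and $\kappa\mu$ be the lower and upper isometry bounds on rank $3r^\star$. Part (a) gives $\mu\le3/2$ and $\kappa\mu\ge1/2$. In particular, $L\le3\kappa/2$. Split $N=N_1+N_2+\cdots$ into blocks of $r^\star$ eigenvalues in decreasing order, so that $\sum_{j\ge2}\|N_j\|_F\le\operatorname{tr}N/\sqrt{r^\star}$. Then
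$$\|F\|_F\le\|F+N_1\|_F\le\frac{\sqrt f+\sqrt{\kappa\mu}\operatorname{tr}N/\sqrt{r^\star}}{\sqrt\mu}\le C\sqrt{\kappa f}.$$
Substitution into (3.5) again forces $f=0$. ∎

Sections 4–6 prove Theorem 3.1. Section 7 proves Corollary 1.4 and Proposition 1.5.

## 4 Preliminaries

### 4.1 Notation and parameters

Unmarked norms are Euclidean norms or operator norms. Fix
$$h=\lceil\log n\rceil,\qquad p=2h,\qquad J=2h^2+1,\qquad \Lambda=C_0h^2.$$
Here $C_0$ is an absolute constant, large enough that $8J+1\le\Lambda$ and that Lemma 4.3 holds. By choosing $c$ in (1.1), we can make $\Lambda^{10}\eta$ smaller than any prescribed absolute constant. For a random matrix or vector $\Phi$, write $\|\Phi\|_{L^p}=(\mathbb E\|\Phi\|^p)^{1/p}$.

The operator $\frac2n\mathcal A^T\mathcal A$ acts on a space of dimension $n^2$ and has trace $\operatorname{tr}\Psi(I)\ge n/2$. Hence
$$\nu\ge\frac1{2n},\qquad \sqrt{r^\star/n}\le2\eta.\tag{4.1}$$

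### 4.2 Flattenings

We call the indices of a tensor its *legs*. A *flattening* assigns each leg to the rows or to the columns of a matrix. For a tensor $\mathsf T$ with at least two legs, let $[\mathsf T]$ be the largest operator norm of a flattening in which both sides are nonempty. This norm is invariant under permutations of legs, so symmetrization does not increase it.

**Lemma 4.1** (Contraction). *Contract $\mathsf S$ and $\mathsf T$ along a nonempty set of legs, and suppose that each keeps at least one free leg. The resulting tensor has norm at most $[\mathsf S][\mathsf T]$. The bound uses only flattenings of $\mathsf S$ that put all its contracted legs on the same side.*

*Proof.* Fix a flattening of the result with both sides nonempty. Some free leg of $\mathsf S$ and some free leg of $\mathsf T$ lie on opposite sides. After transposing, assume that $\mathsf S$ has a row leg and $\mathsf T$ has a column leg.

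Let $R_1,C_1$ and $R_2,C_2$ be the free row and column legs of $\mathsf S$ and $\mathsf T$, and let $Z$ be the contracted legs. The flattening equals
$$(\mathsf S_{R_1|C_1Z}\otimes I_{R_2})(I_{C_1}\otimes\mathsf T_{ZR_2|C_2}).$$
Both displayed flattenings have two nonempty sides. ∎

We also use the following rule. Suppose that a tensor has a separate factor $\delta_{uv}$, with $u,v$ ranging over $d$ values. That factor contributes $\sqrt d$ to the norm of a flattening if $u$ and $v$ are on the same side. It contributes $1$ if they are separated.

Define
$$K(M)=\frac2n\mathcal A^T\mathcal A(M)-\frac{M+M^T}{n},\qquad K_{ijkl}=\frac2n\sum_s(A_s)_{ij}(A_s)_{kl}-\frac{\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}n.$$

**Lemma 4.2.** *Both of the following four-leg tensors have norm at most $C\eta$:*

- *$\mathsf K=K_{ijkl}\delta_{\alpha\alpha'}\delta_{\beta\beta'}$, with legs $(i,\alpha),(j,\alpha'),(k,\beta'),(l,\beta)$;*
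- *$\mathsf K'=K_{ijkl}\delta_{\beta\beta'}$, with legs $i,j,(k,\beta'),(l,\beta)$.*

*Here Greek indices range over $r^\star$ values.*

*Proof.* By symmetry, $K$ has three types of flattening.

The flattening $ij|kl$ has norm at most $\nu+2/n\le5\nu$.

The flattening $ik|jl$ is the map $B\mapsto\Psi(B)-(\operatorname{tr}B)I/n-B^T/n$. Its norm is at most $\lambda+1/n$.

For $i|jkl$, the first summand of $K$ has Gram matrix
$$\frac4{n^2}\sum_{s,t}\langle A_s,A_t\rangle A_sA_t\preceq\nu\Psi(I).$$
The remaining summands contribute at most $2/\sqrt n$ to the norm. This flattening therefore has norm at most $C\sqrt\nu$.

The Greek deltas multiply these three bounds by at most $r^\star$, $1$ and $\sqrt{r^\star}$, respectively. ∎

### 4.3 Wick polynomials

Let $g=\operatorname{vec}(G)$. The Wick powers are defined by
$$e^{\langle t,g\rangle-\|t\|^2/2}=\sum_q\frac1{q!}\langle t^{\otimes q},{:}g^{\otimes q}{:}\rangle.$$
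Every array-valued polynomial has a unique expansion $\sum_q\langle\mathsf T_q,{:}g^{\otimes q}{:}\rangle$. The *kernel* $\mathsf T_q$ has the output legs of the array, together with $q$ Gaussian legs in which it is symmetric.

Wick's product rule expresses the product of two Wick monomials as a sum over all partial matchings between their factors. A matched pair $g_a,g_b$ is replaced by $\delta_{ab}$, and the unmatched factors form a single Wick monomial.

**Lemma 4.3** (Moments). *Let $\Phi=\langle\mathsf T,{:}g^{\otimes q}{:}\rangle$ be matrix-valued, with $1\le q\le\Lambda$ and all legs of dimension at most $n^2$. Let $\theta$ be the largest norm of a flattening that separates the two output legs. Then $\|\Phi\|_{L^p}\le\Lambda^q\theta$.*

*Proof.* Write $g=(g^{(1)}+\dots+g^{(q)})/\sqrt q$ with independent standard Gaussian vectors $g^{(j)}$. Comparing multilinear coefficients in the generating function gives
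$$\mathbb E[g^{(1)}\otimes\dots\otimes g^{(q)}\mid g]=q^{-q/2}\,{:}g^{\otimes q}{:}.$$
By Jensen's inequality, $\|\Phi\|_{L^p}\le q^{q/2}\|\mathsf T(g^{(1)},\dots,g^{(q)})\|_{L^p}$.

For even $p$, the noncommutative Khintchine inequality [5] gives, in Schatten norms,
$$\mathbb E\Big\|\sum_ag_aB_a\Big\|_{S_p}^p\le p^{p/2}\Big(\|[B_1,B_2,\dots]\|_{S_p}^p+\|[B_1^T,B_2^T,\dots]\|_{S_p}^p\Big).$$
Apply this to each $g^{(j)}$ in turn. We obtain $2^q$ flattenings, each separating the output legs and having rank at most $n^{2(q+1)}$. Hence
$$\|\Phi\|_{L^p}\le(qp)^{q/2}\big(2^qn^{2(q+1)}\big)^{1/p}\theta\le(Cqp)^{q/2}\theta\le\Lambda^q\theta.\qquad∎$$

## 5 Contraction of the Golfing Step

Let $\mathcal W$ be the space of polynomials $W:\mathbb R^{n\times r^\star}\to\mathbb R^{n\times r^\star}$ such that $W(GO)=W(G)O$ for every orthogonal $O$. Their Wick components have the same symmetry. Thus only odd degrees occur, and the degree-one component has the form $BG$ with $B\in\mathbb R^{n\times n}$.

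Treat the output as a single leg of dimension $nr^\star$, and define
$$\|W\|_\Lambda=\sum_q\Lambda^q[\mathsf T_q].$$
For example, $\|BG\|_\Lambda=\Lambda\|B\|$. We use the same notation for induced operator norms. All estimates in this section apply whenever the polynomials involved have degree at most $\Lambda$.

Every flattening of $\mathsf T_q$ has norm at most $\|\mathsf T_q\|_F\le\sqrt{nr^\star}[\mathsf T_q]$. Viewing $\operatorname{vec}W$ as a one-column matrix, Lemma 4.3 gives
$$\|\operatorname{vec}W\|_{L^p}\le\sqrt{nr^\star}\,\|W\|_\Lambda.\tag{5.1}$$

### 5.1 The basic operators

Put $P=GG^T/n$ and $\Delta=G^TG/n-I$. Define
$$\mathcal LW=PW,\qquad \mathcal DW=W\Delta.$$
With $D_0=I-\Psi(I)$, also define
$$\Psi'(B)=\Psi(B)+\tfrac12(D_0B+BD_0),\qquad \Psi_1(B)=\Psi'(B)-\frac{\operatorname{tr}B}nI.$$
For $W\in\mathcal W$ with degree-one component $BG$, set
$$\mathcal PW=\Psi_1(B^T)G,\qquad \mathcal E(W)=K(GW^T)-r^\star K(B)-\frac{r^\star}n(B+B^T).$$
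By the definition of $K$,
$$\frac2n\mathcal A^T\mathcal A(GW^T-r^\star B^T)=\frac{GW^T+WG^T}n+\mathcal E(W).\tag{5.2}$$
Here $r^\star B^T=\mathbb E[GW^T]$ is the mean correction from Section 3.2.

**Lemma 5.1.** *The following estimates hold.*

1. *$\|\mathcal L\|_\Lambda,\|\mathcal D\|_\Lambda\le C\Lambda^2$, and $\|\mathcal D^2\|_\Lambda\le C\Lambda^4\eta$.*
2. *$\mathcal PG=0$, $\|\mathcal P^j\|_\Lambda\le3$ for $j\le h$, and $\|\mathcal P^h\|_\Lambda\le1/4$.*
3. *$\|\mathcal{PL}\|_\Lambda,\|\mathcal{PD}\|_\Lambda\le C\eta$.*
4. *$\|\mathcal E(W)G-\mathcal PW\|_\Lambda\le C\Lambda^2\eta\|W\|_\Lambda$.*
5. *$\|\mathcal E(W)\|_{L^p}\le C\Lambda\eta\|W\|_\Lambda$.*

*Proof.* First consider a general operator
$$(\mathcal SW)_o=\sum_{a,b,c}\mathsf S_{oabc}\,{:}g_ag_b{:}\,W_c.$$
Wick's rule splits its action on a degree-$q$ kernel into three parts:

- $\mathcal S_+$ contracts only $c$ and raises the degree by two.
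- $\mathcal S_0$ contracts $(c,a)$ or $(c,b)$, each with multiplicity $q$, and preserves the degree.
- $\mathcal S_-$ contracts $(c,a,b)$ with multiplicity $q(q-1)$ and lowers the degree by two.

Since $q$ is odd, Lemma 4.1 applies in every case except $\mathcal S_0$ on degree one. With that exception,
$$\|\mathcal S_+\|_\Lambda\le\Lambda^2[\mathsf S],\qquad \|\mathcal S_0\|_\Lambda\le2\Lambda[\mathsf S],\qquad \|\mathcal S_-\|_\Lambda\le\|\mathsf S_{o|abc}\|.\tag{5.3}$$

*Part 1.* Both $\mathcal L-\frac{r^\star}nI$ and $\mathcal D$ have this form. Their tensors are $1/n$ times a product of four deltas arranged in a cycle. The edges are labeled below by their dimensions:
$$\mathcal L:\quad o\overset{n}{-}a\overset{r^\star}{-}b\overset{n}{-}c\overset{r^\star}{-}o,\qquad\qquad \mathcal D:\quad o\overset{n}{-}c\overset{r^\star}{-}a\overset{n}{-}b\overset{r^\star}{-}o.$$
A flattening with two nonempty sides cuts at least two edges. Its norm is therefore at most $1$, and at most $\sqrt{r^\star/n}$ if it cuts an $n$-edge. In particular, $\|\mathcal L_-\|_\Lambda,\|\mathcal D_-\|_\Lambda\le2\eta$. The exceptional degree-one terms are
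$$\mathcal L_0(BG)=\frac{(\operatorname{tr}B)I+B^T}{n}G,\qquad \mathcal D_0(BG)=\frac{r^\star+1}nBG.\tag{5.4}$$
This proves the bounds on $\mathcal L$ and $\mathcal D$.

For $\mathcal D$, the only such flattening that cuts no $n$-edge is $oc|ab$. It separates $c$ from both $a$ and $b$, so Lemma 4.1 never uses it for $\mathcal D_0$. Thus $\|\mathcal D_0\|_\Lambda\le C\Lambda\eta$.

Finally, $\mathcal D_+^2$ contracts the input kernel along one leg with $n^{-2}$ times an alternating six-cycle of deltas. Cutting at least two edges bounds the norm of this tensor by $n^{-2}n^{3/2}\sqrt{r^\star}\le2\eta$. Hence $\|\mathcal D_+^2\|_\Lambda\le2\Lambda^4\eta$. Every other term of $\mathcal D^2$ contains $\mathcal D_0$ or $\mathcal D_-$.

*Part 2.* The map $\Psi'$ is self-adjoint, fixes $I$, and commutes with transposition. Therefore $\Psi_1(I)=0$, and
$$\Psi_1^j(B)=(\Psi')^j(B)-\frac{\operatorname{tr}B}nI\qquad(j\ge1).$$
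Cauchy–Schwarz gives $\|\Psi(B)\|\le\|\Psi(I)\|\|B\|$, so $\|\Psi'(B)\|\le(1+2\iota)\|B\|$. Also $\|\Psi_1(B)\|_F\le(\lambda+\iota)\|B\|_F$. Consequently
$$\|\Psi_1^j(B)\|\le\min\big\{1+(1+2\iota)^j,\ \sqrt n\,\eta^j\big\}\|B\|.$$
The claims follow from (1.1).

*Part 3.* The degree-one component of $\mathcal LW$ consists of a term from $\mathcal L_-$, the term $\frac{r^\star}nBG$, and the first expression in (5.4). The only term that is not small is $\frac{\operatorname{tr}B}nG$, and $\mathcal P$ annihilates it. The degree-one component of $\mathcal DW$ comes from $\mathcal D_-$ and (5.4), and both contributions are small.

*Part 4.* Wick ordering the two explicit copies of $G$ gives
$$K(GW^T)G=\mathcal SW+\big(\Psi(I)-(1+\tfrac1n)I\big)W,\tag{5.5}$$
where $\mathcal S$ has the tensor $\mathsf K$ of Lemma 4.2. By (5.3) and Lemma 4.1, every term has norm at most $C\Lambda^2\eta\|W\|_\Lambda$, except possibly
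$$\mathcal S_0(BG)=r^\star K(B)G+\Big(\Psi(B^T)-\frac{\operatorname{tr}B}nI-\frac Bn\Big)G.$$
These two summands come from matching $BG$ with the inner and the outer copy of $G$, respectively. The first cancels in $\mathcal E(W)G$. The matrix in the second differs from $\Psi_1(B^T)$ by at most $(\iota+1/n)\|B\|$. The last term in the definition of $\mathcal E$ is small by (4.1).

*Part 5.* A degree-$q$ kernel of $W$ contributes to $K(GW^T)$ in degrees $q+1$ and $q-1$. The contributions are contractions with $\mathsf K'$ along one and two legs. By Lemmas 4.1 and 4.2, their norms are at most $C\eta[\mathsf T_q]$ and, for $q\ge3$, $Cq\eta[\mathsf T_q]$. For $q=1$, the degree-zero contribution is $r^\star K(B)$, which cancels. Now apply Lemma 4.3, and use (4.1) for the remaining constant term. ∎

### 5.2 The residual map

Define linear operators on $\mathcal W$ by
$$\mathcal Q=(I-\mathcal L+\tfrac12\mathcal L^2)(I-\mathcal D),\qquad \mathcal RW=(I-\mathcal L)^2\mathcal D^2W-\mathcal E(\mathcal QW)G.$$
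Section 6 shows that $\mathcal R$ maps one golfing residual to the next. It raises the degree by at most eight, so $J$ steps starting from $G$ stay within degree $\Lambda$.

**Lemma 5.2.** *The polynomials $W_j=\mathcal R^jG$ satisfy*
$$\sum_{j=1}^J\|W_j\|_\Lambda\le C\Lambda^{10}\eta,\qquad \|W_J\|_\Lambda\le C\Lambda^9\eta/n.$$

*Proof.* Lemma 5.1 gives $\|\mathcal Q\|_\Lambda\le C\Lambda^6$. Every term of $\mathcal Q-I$ has $\mathcal L$ or $\mathcal D$ as its leftmost factor, so part 3 of that lemma gives $\|\mathcal{PQ}-\mathcal P\|_\Lambda\le C\Lambda^4\eta$. Together with parts 1 and 4, this yields
$$\|\mathcal R+\mathcal P\|_\Lambda\le\varepsilon:=C\Lambda^8\eta.$$
Expand $\mathcal R^j$ as a sum of words in $-\mathcal P$ and $\mathcal R+\mathcal P$. For $j\le h$, each run of $\mathcal P$'s has norm at most $3$. Therefore
$$\|\mathcal R^j-(-\mathcal P)^j\|_\Lambda\le\sum_{t\ge1}\binom jt3^{t+1}\varepsilon^t=3\big((1+3\varepsilon)^j-1\big)\le\tfrac14.$$
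It follows that $\|\mathcal R^h\|_\Lambda\le1/2$, and hence $\|W_{j+1}\|_\Lambda\le4\cdot2^{-\lfloor j/h\rfloor}\|W_1\|_\Lambda$ for $j<J$.

Since $\mathcal PG=0$, we have $\|W_1\|_\Lambda\le\varepsilon\Lambda$. Summing proves the first claim. The second follows from $J-1=2h^2$ and $4^{-h}\le1/n$. ∎

## 6 Construction of the Dual Certificate

*Proof of Theorem 3.1.* Let $U$ be the range of $G$. Put $V_j=\mathcal QW_j$, and let $B_jG$ be the degree-one component of $V_j$. Define
$$y_j=\frac2n\mathcal A(GV_j^T-r^\star B_j^T),\qquad R_0=I,\qquad R_{j+1}=R_j-\mathcal A^T(y_j).$$

**Step 1: the residual is $W_j$.** We prove by induction that $R_jG=W_j$. This is clear for $j=0$. Let
$$\widetilde P=2P-P^2=G(I-\Delta)G^T/n.$$
If $W_j=R_jG$, then $V_jG^T/n=(I-\frac12\widetilde P)R_j\widetilde P$. Since $R_j$ is symmetric,
$$\frac{GV_j^T+V_jG^T}n=R_j-(I-P)^2R_j(I-P)^2.$$
Using (5.2) and $(I-P)G=-G\Delta$, we obtain
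$$R_{j+1}G=(I-P)^2W_j\Delta^2-\mathcal E(V_j)G=W_{j+1}.$$

**Step 2: the good event.** For fixed $G$, let $\mathcal K_G$ be the linear map $V\mapsto K(GV^T)G$ on $\mathbb R^{n\times r^\star}$ with the Frobenius norm. Consider
$$\zeta=\|\Delta\|+\|\mathcal K_G\|+\sum_{j<J}\|\mathcal E(V_j)\|+\sum_{j=1}^J\frac{\|W_j\|_F}{\sqrt{nr^\star}}+\|W_J\|_F.$$
Every flattening of the kernel of $\Delta$ that separates its output legs has norm at most $\sqrt{r^\star/n}$. Lemma 4.3 thus bounds the first term by $C\Lambda^2\eta$ in $L^p$. The same bound holds for the second term, by (5.5) and Lemmas 4.2 and 4.3.

The third term is at most $C\Lambda^7\eta\sum_{j<J}\|W_j\|_\Lambda\le C\Lambda^8\eta$ in $L^p$, by Lemmas 5.1 and 5.2. The last two are controlled by (5.1) and Lemma 5.2. Altogether, $\|\zeta\|_{L^p}\le C\Lambda^{10}\eta$.

For small enough $c$, Markov's inequality gives $\zeta\le0.01$, except with probability $e^{-5p}\le n^{-10}$. We work on this event.

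**Step 3: the tangent space.** Any $F\in\mathcal T$ can be written as $F=GV^T+VG^T$, where
$$V=(I-\tfrac12\Pi)FG(G^TG)^{-1},\qquad \|V\|_F^2\le2\|F\|_F^2/n.$$
The definition of $K$ gives
$$\|\mathcal A(F)\|^2-\|F\|_F^2=2n\langle V,\mathcal K_GV\rangle.$$
The right side is at most $0.04\|F\|_F^2$ in absolute value. This proves (a).

**Step 4: the size of the multipliers.** Since $\|\Delta\|\le0.01$, we have $\|V_j\|_F\le2\|W_j\|_F$. Also, $2\mathcal A(GV_j^T)=\mathcal A(GV_j^T+V_jG^T)$. Part (a) and $\|\mathcal A\|^2=n\nu/2$ therefore give
$$\|y_j\|\le C\|W_j\|_F/\sqrt n+2\eta\sqrt{r^\star}\,\|B_j\|.$$
Here $\sum_{j<J}\|W_j\|_F\le C\sqrt{nr^\star}$ and $\sum_{j<J}\|B_j\|\le C\Lambda^7$. Hence $\sum_{j<J}\|y_j\|\le C\sqrt{r^\star}$.

**Step 5: the exact correction.** Let $F_0$ be the orthogonal projection of $R_J$ onto $\mathcal T$. Then
$$\|F_0\|_F\le\sqrt2\|R_J\Pi\|_F\le2\|W_J\|_F/\sqrt n.$$
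By (a), there is $F\in\mathcal T$ such that $\mathcal A^T\mathcal A(F)$ also projects to $F_0$, and $\|\mathcal A(F)\|\le2\|F_0\|_F$. Since $\|\mathcal A\|\le\sqrt n$, we have $\|\mathcal A^T\mathcal A(F)\|\le0.04$.

Set $y=\sum_{j<J}y_j+\mathcal A(F)$, so that $\|y\|\le C\sqrt{r^\star}$. The matrix $S^\star=R_J-\mathcal A^T\mathcal A(F)$ is orthogonal to $\mathcal T$, and therefore $S^\star\Pi=0$. By (5.2), its compression to $U^\perp$ equals that of
$$I-\sum_{j<J}\mathcal E(V_j)-\mathcal A^T\mathcal A(F)\succeq0.95\,I.$$
This proves (b). ∎

## 7 Examples and a Counterexample

### 7.1 Proof of Corollary 1.4

Write $A_s=\sqrt{n/2}\,\widetilde A_s$, so that $\Psi(B)=\sum_s\widetilde A_sB\widetilde A_s$.

**Graphs.** For each edge $ij$, take $\widetilde A=(e_ie_j^T+e_je_i^T)/\sqrt d$. Then $\iota=0$ and $\nu=2/d$. On diagonal matrices, $\Psi$ acts as the adjacency matrix divided by $d$. On matrices with zero diagonal, it has norm $1/d$. Thus $\lambda$ is the larger of $1/d$ and the largest normalized nontrivial eigenvalue in absolute value.

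**Mutually unbiased bases.** Here $(u^Tv)^2=1/n$ for vectors from different bases. When $n$ is a power of four, there are $n/2+1$ such real bases [6].

The diagonal in any one basis determines the trace. We can therefore use $\widetilde A=(uu^T-I/n)/\sqrt k$ for each basis vector $u$. Let $D_t$ project onto the matrices that are diagonal in basis $t$. Then
$$\Psi(B)=\frac1k\sum_tD_t(B)-\frac Bn.$$
By unbiasedness, the projectors $D_t-\operatorname{tr}(\cdot)I/n$ have mutually orthogonal ranges. Hence $\iota=1/n$, $\nu=1/k$ and $\lambda\le1/k+1/n$.

**Pauli matrices.** Let $n$ be a power of two, and take $\widetilde A_s=P_s/\sqrt m$ for distinct real symmetric Pauli matrices $P_s$. Then $\iota=0$ and $\nu=n/m$. Every Pauli matrix $Q$ satisfies $P_sQP_s=\pm Q$. The *bias* is the largest absolute average of these signs over $Q\ne I$. The Pauli matrices form an orthogonal eigenbasis of $\Psi$, so the bias equals $\lambda$. ∎

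### 7.2 Proof of Proposition 1.5

Start with graph sampling on a triangle-free, nonbipartite Ramanujan graph with $\log^{50}n\le d\le n^{1/5}$. Such graphs exist for infinitely many $n$ [19]. Choose vertices $0,\dots,r$ at pairwise distance at least four. Let $M_\circ$ and $z_\circ$ denote restrictions to these vertices.

Put $t=100r$ and $\Xi=\operatorname{diag}(-1,t,\dots,t)$. Add the measurements $n^{1/4}\langle B,M_\circ\rangle$, where $B$ runs through an orthonormal basis of the symmetric matrices orthogonal to $\Xi$. This changes $\iota$, $\lambda$ and $\nu$ by $O_r(n^{-1/2})$, so (1.1) holds for large $n$.

Let $\tau_0=z_0^2-t^{-1}\sum_{i=1}^rz_i^2$. Then
$$\Pr(\tau_0\le0)\le\sqrt{2/\pi}\sqrt{r/t}<0.08.$$
Assume $\tau_0>0$, and consider $M(\tau)=z_\circ z_\circ^T+\tau\Xi$. For $\tau>0$, its last $r\times r$ block is positive definite, and its determinant is $(t\tau)^r(\tau_0-\tau)$. Thus $M(\tau_0/2)\succ0$, while $M(\tau_0)\succeq0$ has rank $r$.

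Realize $M(\tau_0)$ as the Gram matrix of $x_0,\dots,x_r\in\mathbb R^r$. These vectors are almost surely nonzero, and we rotate them so that none is parallel to $e_1$. For each neighbor $j$ of a chosen vertex $i$, set $x_j=z_j(e_1+\xi_i)$, where $\xi_i\perp e_1$ solves $x_i^T(e_1+\xi_i)=z_i$. At every other vertex, set $x_j=z_je_1$.

The matrix $\widehat X$ with these rows matches all edge measurements and all added measurements. Conditional on $z_\circ$, its expected absolute trace error is $O(d)$, with a constant depending only on $r$ and $z_\circ$. The law of $z_\circ$ does not depend on $n$. Hence $f(\widehat X)=o(\sqrt n)$ in probability.

Now minimize the coercive function $f$ over the closed region
$$\langle(XX^T)_\circ-z_\circ z_\circ^T,\ \Xi\rangle\ge\tfrac12\tau_0\|\Xi\|_F^2,$$
which contains $\widehat X$. When equality holds, $(XX^T)_\circ-M(\tau_0/2)$ is orthogonal to $\Xi$. Since $(XX^T)_\circ$ is singular, every such point satisfies
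$$f(X)\ge\sqrt n\,\lambda_{\min}(M(\tau_0/2))^2.$$
This exceeds $f(\widehat X)$ except with probability $o(1)$. The minimizer is then an interior point, and so is a local minimum of (P) with $XX^T\ne M^\star$. Its objective value is positive on the event of Theorem 1.2. ∎

## 8 Concluding Remarks

For a positive semidefinite ground truth with a uniformly random column space, three singular values can certify a deterministic operator at a nearly optimal sample size.

The results have several limits. The logarithmic exponent has not been optimized, and it makes (1.1) an asymptotic criterion rather than a practical numerical test. Rectangular and complex matrices are not treated.

The nonconvex guarantee is also weaker than the convex one. From (1.1) alone, second-order points have small residual and small mass outside $U$ when $r\gg r^\star$. Their exactness requires a search rank that depends on $L$. Proposition 1.5 shows that some such dependence is unavoidable, but we have not shown that the exponent $3/2$ is sharp.
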